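\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\sR}{\mathfrak R}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\tv}{\mathsf{TV}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\newcommand{\const}{\mathrm{const}}

\title{A Short Proof of the Regret Rates for Differentially Private\\ Personalized Pricing with Nonparametric Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who learns personalized prices from customer data loses revenue when those data must be kept private. For nonparametric demand, $T$ customers and $d$ features, Chen, Miao and Wang showed that the optimal regret under $\varepsilon$-local differential privacy (LDP) is $\varepsilon^{-2/(d+2)}T^{(d+1)/(d+2)}$, up to a factor $\ln T$. We give a short proof of both halves of this result. The upper bound follows from one induction and Chebyshev's inequality, applied to a three-price search on a fixed schedule. The lower bound follows from a comparison of two demand models. Replacing a variance by a fourth moment removes the factor $\ln T$ when $\varepsilon\le1$. The same induction also gives their bound $\widetilde O(T^{(d+2)/(d+4)}+\varepsilon^{-1}T^{d/(d+4)})$ under central differential privacy (CDP).
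\end{abstract}

\section{Introduction}

Personalized prices are learned from the features and purchases of earlier customers, so both the prices and the seller's records can expose those customers. Differential privacy \citep{dwork} limits this exposure in one of two ways. Under \emph{central differential privacy} (CDP), the seller holds the raw data, but later prices must reveal little about any one record. Under \emph{local differential privacy} (LDP), each record is randomized before the seller stores it.

\citet{cmw}, henceforth CMW, determined the cost of privacy when demand is an unknown nonparametric function of the price and $d$ features. Their main result is that the optimal regret under LDP is $\varepsilon^{-2/(d+2)}T^{(d+1)/(d+2)}$ up to a logarithm. It consists of an upper bound (their Theorem 2) and a lower bound (their Theorem 3). Their Theorem 1 is an upper bound under CDP. This paper proves all three results, under the same numbers, without using any of their lemmas.

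\paragraph{Price search on a fixed schedule.}
The algorithms of CMW split the feature space into hypercubes and shrink a price interval in each one whenever a sequential test fires. The analysis needs confidence bounds that hold at all times, bounds from both sides on the random epoch lengths, and a count of the epochs. Under CDP it also needs tree-based aggregation and ratios of noisy counts.

We fix the epoch lengths in advance and let them double. A cut multiplies the squared length of the interval by at most $4/9$, which pays for the doubling. The absence of a cut shows that the interval is already short. Since the intervals are nested, a wrong cut cannot worsen the guarantee already reached. An epoch of length $n$ may therefore fail with probability of order $n/T$, and a variance bound is enough to ensure this.

\paragraph{A two-point lower bound.}
CMW enlarge the policy to a $2\varepsilon$-LDP policy, build a classifier from noisy price counts, apply Assouad's lemma to mixtures, and return to regret through a thresholding lemma. We need none of these steps. We compare two models that differ on one hypercube, and bound their divergence directly by the regret incurred on that hypercube.

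\paragraph{Relation to the original statements.}
Our upper bounds are attained by new policies, and we do not analyze the quadrisection policies of CMW. Like theirs, our policies need no knowledge of the constants of the demand model and no lower bound on the feature density. We also close the logarithmic gap under LDP, and improve the factor $d^{-7/3}$ in the lower bound to $d^{-2}$. A few side conditions and constants printed in CMW need correction; Remarks \ref{rem:upper} and \ref{rem:lower} give the details.

\subsection{Related Literature}

\textbf{Literature in data privacy.}
Our Lemma \ref{lem:contract} is a form of Theorem 1 of \citet{duchi}, and we include its proof. Doubling the epochs and using each observation once is a known substitute for tree-based aggregation in private bandits \citep{sajed,azize}. Among later work on LDP, \citet{zhao} treat parametric pricing, with lower bounds that again pass through classification. \citet{ma} treat nonparametric bandits with finitely many arms. \citet{chenrakhlin} treat Lipschitz rewards that are concave in the action, where the exponent of $T$ is $(2d+1)/(2d+2)$. We know of no proof of the present rate other than that of CMW.

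\medskip\noindent
\textbf{Literature in pricing with demand learning.}
The model and the hard instances come from \citet{chengallego}, who obtained the non-private rate $T^{(d+2)/(d+4)}$. Our lower bound follows their hypercube-by-hypercube scheme and the uninformative-price argument of \citet{broder}. Our observation is that this scheme handles LDP once Lemma \ref{lem:contract} is inserted.

Interval search was used for pricing by \citet{lei}. Comparing two outer points with a center point is due to \citet{agarwal}. Their one-dimensional algorithm needs only convexity and Lipschitz continuity, and could be adapted to run in each hypercube. It has data-dependent epochs with inner rounds, however, and loses a factor $\ln^{3/2}T$. Stochastic approximation in each hypercube \citep{lichenhong} is tuned to the curvature, which under LDP is multiplied by the unknown mass of the hypercube. Failure probabilities that grow with the sample size go back to \citet{audibert} and \citet{auer}. The local randomizer, and the idea of comparing unnormalized revenue sums, are taken from CMW.

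\subsection{Paper Organization}
Sections \ref{sec:model} and \ref{sec:dp} fix the model and the privacy notions. Section \ref{sec:cdp} analyzes the search and applies it under CDP. Section \ref{sec:ldp} applies it under LDP. Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:end} concludes.

\section{The Model and Assumptions}\label{sec:model}

In period $t\in[T]=\{1,\dots,T\}$, a customer arrives with features $x_t\in\mathcal X\subseteq[0,1]^d$. She is offered a price $p_t\in[\underline p,\overline p]\subseteq[0,1]$ and demands $y_t\in[0,1]$. Given $(x_t,p_t)$, the demand is independent of the past and has unknown mean $\lambda(p_t,x_t)$. Let $f(p,x)=p\lambda(p,x)$, and let $p^*(x)$ maximize $f(\cdot,x)$. The regret of a policy $\pi$ is
\[
\sR_T(f,\pi)=\E\sum_{t=1}^T\big[f(p^*(x_t),x_t)-f(p_t,x_t)\big]\le T .
\]
The assumptions are those of CMW.
\begin{enumerate}
\item[(A1)] Each $x_t$ is drawn, independently of the past, from an unknown law $P_X$ with density at most $C_X$.
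\item[(A2)] $|f(p,x)-f(p',x')|\le C_L(|p-p'|+\|x-x'\|_2)$ for all $p,p',x,x'$.
\item[(A3)] For every hypercube $B$, the function $f_B(p)=\E[f(p,x)\mid x\in B]$ and its maximizer $p^*(B)$ satisfy the following.
\begin{enumerate}
\item[(A3-a)] $p^*(B)\in(\underline p,\overline p)$, and $f_B$ is twice continuously differentiable with $0<\sigma_H^2\le-f_B''\le C_H^2$.
\item[(A3-b)] $\inf_{x\in B}p^*(x)\le p^*(B)\le\sup_{x\in B}p^*(x)$.
\item[(A3-c)] $\sup_{x\in B}p^*(x)-\inf_{x\in B}p^*(x)\le C_p\operatorname{diam}(B)$, where the diameter is Euclidean.
\end{enumerate}
\end{enumerate}
As in CMW, (A3) is applied to the cells of a grid on $[0,1]^d$, understood as subsets of $\mathcal X$, and to single points, where $f_{\{x\}}=f(\cdot,x)$. We put $\kappa=C_H^2/\sigma_H^2\ge1$ and write $\const$ for universal numerical constants. The upper bounds do not use $C_X$, (A2) or (A3-b).

\section{Central and Local Differential Privacy}\label{sec:dp}

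Let $s_t=(x_t,y_t,p_t)$ be the record of customer $t$.

\begin{definition}[CDP]
A policy is $\varepsilon$-CDP if, for every $t$, $x_t$ and measurable $U$, altering one of the input records $s_1,\dots,s_{t-1}$ changes the probability that it outputs $p_t\in U$ by a factor of at most $e^\varepsilon$.
\end{definition}

\begin{definition}[LDP]
A local policy draws a price $p_t\sim A_t(\cdot\mid x_t,z_{<t})$ and stores only a message $z_t\sim Q_t(\cdot\mid s_t,z_{<t})$, where $z_{<t}=(z_1,\dots,z_{t-1})$. It is $\varepsilon$-LDP if $Q_t(Z\mid s,z_{<t})\le e^\varepsilon Q_t(Z\mid s',z_{<t})$ for all $t$, $z_{<t}$, records $s,s'$ and measurable $Z$.
\end{definition}

A variable $W\sim\Lap(b)$ has density $e^{-|u|/b}/(2b)$. Thus $\Pr[|W|>bu]=e^{-u}$, $\E W^2=2b^2$ and $\E W^4=24b^4$. We use the \emph{Laplace mechanism} of \citet{dwork}: if $\|v-v'\|_1\le2$ and the vector $W$ has independent $\Lap(2/\varepsilon)$ coordinates, then the densities of $v+W$ and $v'+W$ are within a factor $e^\varepsilon$ of each other.

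\section{The \textsc{Centralized-Private-Doubling-Trisection} (CPDT) Algorithm}\label{sec:cdp}

Both of our policies run Algorithm \ref{alg}. They differ only in their parameters and in where the noise is added. Let $u_{tj}=\one\{x_t\in B_j\}p_ty_t$ be the revenue from hypercube $B_j$ in period $t$.

\begin{algorithm}[ht]
\caption{Doubling trisection}\label{alg}
\textbf{Input:} a resolution $r>0$ and thresholds $1\le\tau_0\le\tau_1\le\cdots$.

Let $m=\max\{1,\lfloor r\rfloor\}$. Partition $[0,1]^d$ into $J=m^d$ hypercubes $B_j$ of side $1/m$, and set $I_{j0}=[\underline p,\overline p]$. Run epochs $k=0,1,\dots$, with $n_k=2^k$, until period $T$ ends:
\begin{enumerate}
\item Let $\rho_{jk1},\rho_{jk2},\rho_{jk3}$ be the points one third, one half and two thirds of the way along $I_{jk}$.
\item For $i=1,2,3$, let the block $\mathcal T_{ki}$ consist of the next $n_k$ periods. During it, offer $\rho_{jki}$ to customers in $B_j$. For every $j$, obtain a noisy version $S_{jki}$ of $\sum_{t\in\mathcal T_{ki}}u_{tj}$.
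\item Form $I_{j,k+1}$ from $I_{jk}$ by cutting off the prices below $\rho_{jk1}$ if $S_{jk2}-S_{jk1}>2\tau_k$, and the prices above $\rho_{jk3}$ if $S_{jk2}-S_{jk3}>2\tau_k$.
\end{enumerate}
\end{algorithm}

CPDT forms each $S_{jki}$ by adding one independent $\Lap(2/\varepsilon)$ variable to the exact sum.

\begin{theorem}\label{thm:cdp}
CPDT is $\varepsilon$-CDP. Under (A1)--(A3), with $r=T^{1/(d+4)}$ and $\tau_k=\sqrt{2T/J}+2\varepsilon^{-1}\ln(2T)$, its regret is at most
\[
\big(\const\cdot\kappa\ln(2T)+\tfrac12C_H^2C_p^2d\big)\,T^{(d+2)/(d+4)}+\const\cdot\kappa\ln^2(2T)\,\varepsilon^{-1}T^{d/(d+4)} .
\]
\end{theorem}

The proof rests on two lemmas that apply to both policies. Let $K$ be the epoch containing period $T$. Then $3(2^K-1)<T$, so $n_K\le T$ and $K+1\le\log_2(2T)$. Define
\[
w_j=P_X(B_j),\qquad F_j(p)=\E\big[\one\{x\in B_j\}f(p,x)\big]=w_jf_{B_j}(p)\in[0,1].
\]
For $k<K$, let $e_{jki}=S_{jki}-n_kF_j(\rho_{jki})$. We say that epoch $k$ \emph{fails} for $B_j$ if $|e_{jki}|>\tau_k$ for some $i$.

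\begin{lemma}\label{lem:invariant}
Let $k\le K$. If no epoch before $k$ fails for $B_j$, then $\max F_j-F_j(p)\le288\kappa\tau_k/n_k$ for all $p\in I_{jk}$.
\end{lemma}

\begin{proof}
We may assume $w_j>0$, and we drop the index $j$. Let $\delta_k$ be the length of $I_k$ and put $g_k=w\sigma_H^2\delta_k^2/72$. The three prices are spaced $\delta_k/6$ apart and $-F''\ge w\sigma_H^2$, so
\begin{equation}\label{eq:concave}
g_k\le F(\rho_{k2})-\tfrac12\big(F(\rho_{k1})+F(\rho_{k3})\big).
\end{equation}
We show by induction that, as long as no earlier epoch has failed,
\begin{equation}\label{eq:invariant}
p^*(B)\in I_k\qquad\text{and}\qquad n_kg_k\le8\tau_k .
\end{equation}
For $k=0$, Eq.~\eqref{eq:concave} gives $g_0\le1\le\tau_0$. Suppose that \eqref{eq:invariant} holds and that epoch $k$ does not fail.
\begin{itemize}
\item Suppose a cut is made. A cut at $\rho_{ki}$ implies $F(\rho_{k2})>F(\rho_{ki})$, so by concavity it keeps $p^*(B)$. Also $\delta_{k+1}\le\frac23\delta_k$, so $n_{k+1}g_{k+1}\le\frac89n_kg_k\le8\tau_k$.
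\item Suppose no cut is made. Then $n_k(F(\rho_{k2})-F(\rho_{ki}))\le4\tau_k$ for $i=1,3$. By \eqref{eq:concave}, $n_{k+1}g_{k+1}=2n_kg_k\le8\tau_k$.
\end{itemize}
Since $\tau_k\le\tau_{k+1}$, the induction is complete. Finally, $F'(p^*(B))=0$ and $-F''\le wC_H^2$. Hence every $p\in I_k$ satisfies $\max F-F(p)\le wC_H^2\delta_k^2/2=36\kappa g_k\le288\kappa\tau_k/n_k$.
\end{proof}

\begin{lemma}\label{lem:regret}
Suppose that
\begin{equation}\label{eq:fail}
\sum_{j=1}^J\Pr\big[|e_{jki}|>\tau_k\big]\le\frac{Jn_k}{T}\qquad\text{for all }k<K\text{ and }i\in[3].
\end{equation}
Then the regret of Algorithm \ref{alg} is at most $1728\,\kappa J\sum_{k=0}^K\tau_k+\frac12C_H^2C_p^2d\,T/r^2$.
\end{lemma}

\begin{proof}
The price $p_{tj}$ on offer in $B_j$ in period $t$ is fixed before $x_t$ is drawn. The regret therefore equals
\[
T\Big(\E f(p^*(x),x)-\sum_j\max F_j\Big)+\sum_j\E\sum_t\big(\max F_j-F_j(p_{tj})\big).
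\]
For the first term, let $c_j$ be the midpoint of the range of $p^*$ over $B_j$. For $x\in B_j$, (A3-c) and $m\ge r/2$ give $|p^*(x)-c_j|\le C_p\sqrt d/r$. Then (A3-a) gives $f(p^*(x),x)-f(c_j,x)\le\frac12C_H^2C_p^2d/r^2$. Since $\max F_j\ge F_j(c_j)$, the first term is at most $\frac12C_H^2C_p^2d\,T/r^2$.

For the second term, fix $j$. Lemma \ref{lem:invariant} covers every epoch up to and including the first one that fails. The intervals are nested, so the bound for that epoch also covers all later periods. Hence
\[
\sum_t\big(\max F_j-F_j(p_{tj})\big)\le\sum_{k=0}^K\frac{288\kappa\tau_k}{n_k}\Big(3n_k+T\,\one\{\text{epoch $k$ fails for }B_j\}\Big).
\]
Take expectations and sum over $j$. By \eqref{eq:fail}, the last factor contributes at most $6Jn_k$.
\end{proof}

To check \eqref{eq:fail}, we condition on the history before epoch $k$. The variables $u_{tj}$, $t\in\mathcal T_{ki}$, are then independent. They lie in $[0,1]$, and have mean $F_j(\rho_{jki})$ and variance at most $w_j$.

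\begin{proof}[Proof of Theorem \ref{thm:cdp}]
The blocks do not depend on the data, and each record adds at most $1$ to a single exact sum. Altering one record thus moves the vector of all exact sums by at most $2$ in $\ell_1$. The price $p_t$ is a function of $x_t$ and the earlier noisy sums, so the Laplace mechanism gives $\varepsilon$-CDP.

Chebyshev's inequality for the exact sum and the Laplace tail for the noise give
\[
\Pr\big[|e_{jki}|>\tau_k\big]\le\frac{n_kw_jJ}{2T}+\frac1{2T}.
\]
Since $\sum_jw_j=1$, Eq.~\eqref{eq:fail} holds. Moreover, $J\le T^{d/(d+4)}$, so $\tau_k\ge1$ and
\[
J\tau_k\le\sqrt2\,T^{(d+2)/(d+4)}+2\varepsilon^{-1}T^{d/(d+4)}\ln(2T).
\]
Now apply Lemma \ref{lem:regret} with $K+1\le\log_2(2T)$.
\end{proof}

\section{The \textsc{Locally-Private-Doubling-Trisection} (LPDT) Algorithm}\label{sec:ldp}

LPDT uses the randomizer of CMW. Customer $t$ sends $z_t=(u_{tj}+W_{tj})_{j\in[J]}$, where the $W_{tj}$ are independent $\Lap(2/\varepsilon)$ variables. The seller runs Algorithm \ref{alg} with $S_{jki}=\sum_{t\in\mathcal T_{ki}}z_{tj}$.

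\subsection{Privacy Analysis}

\begin{proposition}
LPDT is $\varepsilon$-LDP for every choice of $r$ and of the thresholds.
\end{proposition}

\begin{proof}
The price $p_t$ is a function of $x_t$ and $z_{<t}$. The vector $(u_{tj})_j$ has $\ell_1$ norm at most $1$ for every record, so the Laplace mechanism applies to $z_t$.
\end{proof}

\subsection{Regret Analysis}

\begin{theorem}\label{thm:ldp}
Assume (A1)--(A3), and let $r=\min\{(\varepsilon^2T)^{1/(2d+4)},\,T^{1/(d+4)}\}$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$, LPDT with $\tau_k=\sqrt{T(1/J+8/\varepsilon^2)}$ has regret at most
\[
\big(\const\cdot\kappa\ln(2T)+\tfrac12C_H^2C_p^2d\big)\max\big\{\varepsilon^{-2/(d+2)}T^{(d+1)/(d+2)},\;T^{(d+2)/(d+4)}\big\}.
\]
\item[(b)] For $\varepsilon\le1$, LPDT with $\tau_k=8(n_kT)^{1/4}/\varepsilon$ has regret at most
\[
\big(\const\cdot\kappa+\tfrac12C_H^2C_p^2d\big)\,\varepsilon^{-2/(d+2)}T^{(d+1)/(d+2)} .
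\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:upper}
Part (a) is the upper bound of CMW, and part (b) sharpens it. CMW state only the first term of the maximum. That term is the larger one whenever $\varepsilon^2\le T^{d/(d+4)}$, and in particular whenever $\varepsilon\le1$. The second term is the non-private rate. It cannot be dropped, because the first tends to zero as $\varepsilon\to\infty$.

The coefficient printed in CMW has $\sigma_H^{-1}$ where ours has $\kappa$, and we do not claim that form. The proof of their Lemma 2 controls a loss $C_H^2\delta^2/2$ through a bound on $\sigma_H^2\delta^2/32$, so it also yields the ratio $\kappa$. We have not optimized numerical constants.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:ldp}]
In both parts the stated rate equals $T/r^2$. If $r<1$, this exceeds $T$ and there is nothing to prove. Otherwise $J\le r^d\le T$, so $\tau_k\ge1$, and the choice of $r$ gives
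\begin{equation}\label{eq:balance}
\sqrt{JT}\le T/r^2,\qquad J\sqrt T/\varepsilon\le T/r^2 .
\end{equation}
Given the history before epoch $k$, the error $e_{jki}$ is a sum of $n_k$ independent centered terms $\xi_t=u_{tj}-F_j(\rho_{jki})+W_{tj}$.

(a) Each term has variance at most $w_j+8/\varepsilon^2$. By Chebyshev's inequality, the left side of \eqref{eq:fail} is at most $n_k(1+8J/\varepsilon^2)/\tau_k^2=Jn_k/T$. By \eqref{eq:balance}, $J\tau_k\le3T/r^2$. Now apply Lemma \ref{lem:regret} with $K+1\le\log_2(2T)$.

(b) We have $\|\xi_t\|_4\le1+24^{1/4}\cdot2/\varepsilon\le6/\varepsilon$. Expanding the fourth power gives $\E e_{jki}^4\le3n_k^2(6/\varepsilon)^4\le n_k^2(8/\varepsilon)^4$. Markov's inequality yields $\Pr[|e_{jki}|>\tau_k]\le n_k/T$, so \eqref{eq:fail} holds. The thresholds now grow geometrically, so $J\sum_k\tau_k\le J\tau_K/(1-2^{-1/4})\le51\,T/r^2$ by \eqref{eq:balance}. Apply Lemma \ref{lem:regret}.
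\end{proof}

\section{Lower Bound for Policies with $\varepsilon$-LDP}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\varepsilon\in(0,1]$ and $T\ge1$. Let $P_X$ be uniform on $[0,1]^d$, and let the price range be $[1/4,3/4]$. For every $\varepsilon$-LDP policy $\pi$, some model satisfying (A1)--(A3) with $C_X=1$, $C_L=4$, $\sigma_H=\sqrt2$, $C_H=2$ and $C_p=1$ has
\[
\sR_T(f,\pi)\ge\frac{\min\big\{T,\;\varepsilon^{-2/(d+2)}T^{(d+1)/(d+2)}\big\}}{2592\,(d+1)(d+2)} .
\]
The same holds for the price range $[0,1]$, with $\sigma_H=1$.
\end{theorem}

\begin{remark}\label{rem:lower}
For $T\ge\varepsilon^{-2}$ this gives the bound of CMW with $d^2$ in place of $d^{7/3}$. Their proof also requires $T\ge\varepsilon^{-2}$, through the hypothesis of their Lemma 3. Without a condition of this kind, their bound can exceed $T$.

CMW state $\sigma_H=\sqrt2$, but their instances use the range $[0,1]$ and have $\sigma_H=1$. This is why we cover two ranges. On $[0,1]$, the value $\sigma_H=\sqrt2$ allows only $f=p(1-p)$. Indeed, $f-p(1-p)$ is then concave in $p$, nonnegative at both ends and at most $p^2$, so it vanishes.
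\end{remark}

\subsection{Construction of Hard Instances}

Let $(\beta,p_0)=(1,\frac12)$ for the range $[1/4,3/4]$, and $(\beta,p_0)=(\frac12,\frac23)$ for the range $[0,1]$. The second choice gives the instances of \citet{chengallego}. For $\theta\in[0,\frac12]$, define
\[
\lambda_\theta(p)=\beta\big(2p_0-p+\theta(p_0-p)\big),
\]
which lies in $[0,1]$ on the relevant range. The revenue $p\lambda_\theta(p)$ is quadratic in $p$. Its maximizer $p_\theta^*$ and the loss $\ell_\theta(p)$ from charging $p$ instead are
\[
p_\theta^*=p_0-\frac{p_0\theta}{2(1+\theta)},\qquad \ell_\theta(p)=\beta(1+\theta)(p-p_\theta^*)^2 .
\]
The argument uses two inequalities:
\begin{equation}\label{eq:two}
|\lambda_\theta(p)-\lambda_0(p)|\le\theta\sqrt{\ell_0(p)},\qquad \ell_0(p)+\ell_\theta(p)\ge\theta^2/81 .
\end{equation}
The first holds because $\beta\le1$, and says that informative prices are costly. For the second, the sum is at least $\frac\beta2(p_0-p^*_\theta)^2\ge\beta p_0^2\theta^2/18$, and $\beta p_0^2\ge2/9$.

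Partition $[0,1]^d$ into $J=h^{-d}$ hypercubes $B_j$ of side $h=1/\lceil(\varepsilon^2T)^{1/(2d+4)}\rceil$. Let $\psi_j(x)$ be the distance from $x$ to $\mathbb R^d\setminus B_j$. For $\nu\in\{0,1\}^J$, put $\theta_\nu=\max_j\nu_j\psi_j$. This function is $1$-Lipschitz, takes values in $[0,\frac12]$, and equals $\nu_j\psi_j$ on $B_j$. In model $\nu$, demand is Bernoulli with mean $\lambda_{\theta_\nu(x)}(p)$.

These models satisfy the assumptions. The derivatives of $p\lambda_\theta(p)$ in $p$ and in $\theta$ are at most $3$ and $1$ in absolute value, which gives (A2). Averaging over a hypercube replaces $\theta$ by its mean. The curvature $2\beta(1+\theta)$ lies in $[2\beta,3]$ and $p_\theta^*\in[5p_0/6,p_0]$, which gives (A3-a). The map $\theta\mapsto p_\theta^*$ is monotone and $1$-Lipschitz, which gives (A3-b) and (A3-c).

For $0\le u<h/2$, the set $\{\psi_j>u\}$ is a hypercube of side $h-2u$. Therefore
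\begin{equation}\label{eq:a}
a:=\int\psi_j^2\,dx=\int_0^{h/2}2u(h-2u)^d\,du=\frac{h^{d+2}}{2(d+1)(d+2)}\le\frac1{12\,\varepsilon\sqrt T}.
\end{equation}

\subsection{A Two-Point Data Processing Inequality}

Write $\|P-P'\|_\tv=\sup_Z|P(Z)-P'(Z)|$, and let $\KL$ denote the Kullback--Leibler divergence.

\begin{lemma}\label{lem:contract}
Suppose $Q(Z\mid s)\le e^\varepsilon Q(Z\mid s')$ for all $Z,s,s'$. Let $N$ and $N'$ be the output laws of $Q$ on input laws $P$ and $P'$. Then $\KL(N\|N')\le(e^\varepsilon-1)^2\|P-P'\|_\tv^2$.
\end{lemma}

\begin{proof}
Put $\eta=(e^\varepsilon-1)\|P-P'\|_\tv$. For any $Z$, the function $Q(Z\mid\cdot)$ takes values in $[q,e^\varepsilon q]$, where $q$ is its infimum. Hence $|N(Z)-N'(Z)|\le\eta q\le\eta N'(Z)$. So $g=dN/dN'$ exists and satisfies $|g-1|\le\eta$. Since $\ln g\le g-1$, we get $\int g\ln g\,dN'\le\int(g-1)^2\,dN'\le\eta^2$.
\end{proof}

Fix the policy. In model $\nu$, let $M_\nu$ be the law of $z=(z_1,\dots,z_T)$, and let $R_j(\nu)$ be the expected regret from customers in $B_j$.

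\begin{lemma}\label{lem:pair}
If $\nu$ and $\nu'$ differ only in coordinate $j$, then $R_j(\nu)+R_j(\nu')\ge aT/162$.
\end{lemma}

\begin{proof}
Say $\nu_j=0$. We may assume $R_j(\nu)\le aT$, since otherwise we are done.

Given $z_{<t}$, the feature vector $x_t$ is uniform and $p_t\sim A_t(\cdot\mid x_t,z_{<t})$ in both models. Only the mean of $y_t$ differs. Let $P$ and $P'$ be the two conditional laws of $s_t$. By the first inequality in \eqref{eq:two} and Cauchy--Schwarz,
\[
\|P-P'\|_\tv^2\le\Big(\E_\nu\big[\psi_j(x_t)\sqrt{\ell_0(p_t)}\;\big|\;z_{<t}\big]\Big)^2\le a\,\E_\nu\big[\one\{x_t\in B_j\}\ell_0(p_t)\;\big|\;z_{<t}\big].
\]
By the chain rule, $\KL(M_\nu\|M_{\nu'})$ is the sum over $t$ of the divergences between the conditional laws of $z_t$, averaged over $z_{<t}$ in model $\nu$. Lemma \ref{lem:contract}, the bound $(e^\varepsilon-1)^2\le3\varepsilon^2$ and \eqref{eq:a} now give
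\[
\KL(M_\nu\|M_{\nu'})\le3\varepsilon^2a\,R_j(\nu)\le3\varepsilon^2a^2T\le\tfrac12 .
\]
Pinsker's inequality, $\|M_\nu-M_{\nu'}\|_\tv^2\le\frac12\KL(M_\nu\|M_{\nu'})$, shows that the measure $\min\{M_\nu,M_{\nu'}\}$ has mass at least $\frac12$.

Next, define
\[
G(z)=\sum_{t=1}^T\int_{B_j}\int\ell_0(p)\,A_t(dp\mid x,z_{<t})\,dx ,
\]
and define $G'(z)$ in the same way with $\ell_{\psi_j(x)}$ in place of $\ell_0$. Both functions are nonnegative. By the second inequality in \eqref{eq:two}, $G+G'\ge aT/81$ for every $z$. Therefore
\[
R_j(\nu)+R_j(\nu')=\int G\,dM_\nu+\int G'\,dM_{\nu'}\ge\int(G+G')\,d\min\{M_\nu,M_{\nu'}\}\ge\frac{aT}{162}.\qedhere
\]
\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:lower}}

For each $j$, split $\{0,1\}^J$ into pairs that differ only in coordinate $j$. By Lemma \ref{lem:pair}, the average of $R_j(\nu)$ over $\nu$ is at least $aT/324$. Summing over $j$, some model has regret at least
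\[
\frac{JaT}{324}=\frac{h^2T}{648\,(d+1)(d+2)} .
\]
Since $h^2\ge\frac14\min\{1,(\varepsilon^2T)^{-1/(d+2)}\}$, the theorem follows.\qed

\section{Conclusion}\label{sec:end}

The private upper bounds of CMW follow from the invariant \eqref{eq:invariant}, and their lower bound follows from the two inequalities \eqref{eq:two}. For fixed $d$ and $\varepsilon\le1$, Theorems \ref{thm:ldp}(b) and \ref{thm:lower} show that the minimax regret under LDP, over the model classes of Theorem \ref{thm:lower}, is of exact order $\min\{T,\varepsilon^{-2/(d+2)}T^{(d+1)/(d+2)}\}$. Our bounds do not determine the optimal dependence on $d$ and $\kappa$, or on $\varepsilon$ under CDP.

\end{document}
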